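# Inference on Common Trends under Nonlinear Cointegration of Unknown Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the number $q$ of common stochastic trends in a nonlinear SVAR whose functional form is unknown. Our test compares how often the series nearly returns to an earlier position after $m$ and after $4m$ periods. We prove that, among the $K$ closest returns, the number at the longer lag is asymptotically binomial with success probability $1/(1+2^q)$. This holds uniformly over bi-Lipschitz nonlinearities and over the starting values of the trends. The resulting test is pivotal, and consistent against both too few and too many trends. The existing test, due to Duffy and Jiao (2025), requires two regimes, a known threshold and a negligible initial value, and is consistent in one direction only. We also show that no procedure can accommodate drifting trends, or nonlinearities of unrestricted distortion.

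## 1 Introduction

Since Engle and Granger (1987), the co-movement of $p$ persistent series has been described in terms of $q\le p$ common stochastic trends. The value of $q$ determines how many shocks may have permanent effects, and so must be settled before long-run restrictions can be used to identify a structural vector autoregression (SVAR). When the trends enter linearly, $q$ can be inferred from the likelihood (Johansen, 1991), or by methods that leave the short-run dynamics unspecified (Bierens, 1997; Breitung, 2002). These methods all count the linear combinations of the data that remain persistent.

Occasionally binding constraints give good reason to doubt that trends enter linearly (Mavroeidis, 2021). Duffy, Mavroeidis and Wycherley (2025; henceforth DMW) and Duffy and Mavroeidis (2024; henceforth DM) show how common trends arise in models of the form
$$f_0(z_t)=c+\sum_{i=1}^k f_i(z_{t-i})+u_t,\qquad f_i:\mathbb R^p\to\mathbb R^p. \tag{1.1}$$
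Here $z_t$ wanders along a curved $q$-dimensional set. The linear span of that set may have dimension as large as $p$, so counting linear combinations will generally overstate $q$.

Duffy and Jiao (2025; henceforth DJ) raise the problem of inference in (1.1). They treat the censored and kinked SVAR (CKSVAR), in which each $f_i$ has a single kink, where a known variable $y_t$ crosses a known threshold. Their statistic is a variance ratio computed from the data after splitting $y_t$ at that threshold. Under $2+\delta$ moments and $y_0=o_p(n^{1/2})$, their Theorem 3.2 shows that the statistic for $H_0:q=q_0$ has a pivotal limit if $q=q_0$, diverges if $q<q_0$, and remains bounded if $q>q_0$. They discuss estimated thresholds and general initial values, but give no limit theory for the test in those cases.

In this paper we solve the rank testing problem for (1.1) with the $f_i$ unknown. Our Theorem 3.2 improves on that of DJ in four respects.

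1. *The nonlinearity is unknown.* The theorem covers the CKSVAR, and every model in DM's class with at least one trend and a bi-Lipschitz $f_0$. The number, location and smoothness of the regimes are never used, and nor is the lag order.
2. *The trends may start anywhere.* The limit is uniform over their initial values and over the nonlinearity.
3. *The test is consistent in both directions.* We obtain the limiting law of the statistic under every $q\ge1$.
4. *The stochastic assumptions are weaker.* The binomial limit needs only finite variance. The equilibrium errors need only be $o(n^{1/2})$ in $L^2$, an order that cannot be improved.

These gains come from a different statistic, which uses few of the observations and is suited to long samples. We do not claim that it is as powerful as DJ's when their specification is correct, and we report no simulations.

The statistic rests on the classical fact that a $q$-dimensional random walk returns after $\ell$ steps with probability of order $\ell^{-q/2}$ (Pólya, 1921). This exponent underlies the spectral dimension of Alexander and Orbach (1982). Visit frequencies have been used to measure recurrence by Karlsen and Tjøstheim (2001) and Bandi and Corradi (2014). Close pairs have been used to measure dimension since Grassberger and Procaccia (1983), including through counts at two radii (Serra and Mandjes, 2017; Macocco et al., 2023). Comparing two radii requires volumes to scale regularly, which they need not do here; we compare two lags instead.

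Two other lines of work are close to ours. Jacod and Podolskij (2013) test the rank of a volatility matrix by comparing two sampling frequencies, under semimartingale conditions that bi-Lipschitz images of Brownian motion need not satisfy. Breitung (2001) and Escribano, Santos and Sipols (2008) test the null of no cointegration with statistics that are invariant to monotone transformations of each series. We know of no earlier pivotal test of a general value of $q$ under nonlinearity of unknown form.

Section 2 presents the model. Section 3 develops the test, and Section 4 shows that our main restrictions cannot be removed. Section 5 concludes. Proofs appear in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean norm and its induced matrix norm, and $\|X\|_a:=(\mathbb E\|X\|^a)^{1/a}$. A map $G$ is *$L$-bi-Lipschitz* if $L^{-1}\|s-s'\|\le\|G(s)-G(s')\|\le L\|s-s'\|$ for all $s,s'$. We write $d_{TV}$ for the total variation distance between laws, $\phi$ for the $N[0,I_q]$ density, and $\rightsquigarrow$ for weak convergence. Constants $C$ may change from line to line.

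## 2 Model: common trends of unknown form

### 2.1 Framework

We observe $z_0,\dots,z_n\in\mathbb R^p$. The only property of the model that the test uses is the following.

**Assumption CT.** $z_t=G(s_t)+e_t$ with $s_t=s_0+\sum_{j=1}^t v_j$, where:

1. $G:\mathbb R^q\to\mathbb R^p$ is nonrandom and $L$-bi-Lipschitz, and $q\ge1$;
2. $\{v_t\}_{t\ge1}$ is i.i.d. and independent of $s_0$, with mean zero and variance $I_q$;
3. $\max_{0\le t\le n}\|e_t\|_2\le\sigma_n$.

Everything except $q$ and $L$ may depend on $n$, provided that $\|v_1\|^2$ is uniformly integrable across $n$. Our limits therefore hold uniformly over such models. The dependence of $e_t$ on its own past and on the trends is unrestricted.

### 2.2 The nonlinear SVAR

Suppose that in (1.1)
$$\sum_{i=1}^k f_i(z)-f_0(z)=\alpha\theta(z),\qquad c=\alpha\mu, \tag{2.1}$$
where $\alpha\in\mathbb R^{p\times r}$ has rank $r=p-q<p$. The columns of $\alpha_\perp\in\mathbb R^{p\times q}$ span the orthogonal complement of $\operatorname{sp}\alpha$. The condition on $c$ excludes deterministic trends.

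Following DM, let $g_j:=-\sum_{i=j+1}^kf_i$ and $\zeta_{j,t}:=\sum_{i=j}^{k-1}g_i(z_{t-i+j})$, and stack these over $j=1,\dots,k-1$ to form $\boldsymbol g$ and $\zeta_t$. Let $D$ have blocks $-I_p$ on its diagonal, $I_p$ on its superdiagonal, and zero elsewhere. Let $E$ be the first $p$ columns of $I_{p(k-1)}$. Then $\boldsymbol x_t:=(f_0(z_t),\zeta_{t-1})$ satisfies
$$\Delta\boldsymbol x_t=\boldsymbol\alpha\,\Xi(\boldsymbol x_{t-1})+\boldsymbol u_t, \tag{2.2}$$
where
$$\boldsymbol\alpha:=\begin{bmatrix}\alpha&E^\top\\0&I\end{bmatrix},\qquad \Xi(f_0(z),\zeta):=\begin{bmatrix}\mu+\theta(z)\\ \boldsymbol g(z)+D\zeta\end{bmatrix},\qquad \boldsymbol u_t:=\begin{bmatrix}u_t\\0\end{bmatrix}.$$
This is Lemma 2.1 of DM, and can be checked by substitution. When $k=1$ the lower blocks are absent.

**Assumption NL.**

1. (2.1) holds, and $f_0$ is a bi-Lipschitz bijection.
2. There is a bounded set $\mathcal B$ such that, for all $\boldsymbol x,\boldsymbol x'$, we have $\Xi(\boldsymbol x)-\Xi(\boldsymbol x')=\boldsymbol\beta^\top(\boldsymbol x-\boldsymbol x')$ for some $\boldsymbol\beta\in\mathcal B$. For some $\gamma<1$, every product of $t$ matrices from $\{I+\boldsymbol\beta^\top\boldsymbol\alpha:\boldsymbol\beta\in\mathcal B\}$ has norm at most $C\gamma^t$.
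3. $\{u_t\}$ is i.i.d. and independent of the initial values, with mean zero and finite variance $\Sigma_u$. The matrix $\alpha_\perp^\top\Sigma_u\alpha_\perp$ is nonsingular, and $\|\Xi(\boldsymbol x_0)\|_2\le C$.

NL.2 is DM's joint spectral radius condition. NL.1 and NL.2 together describe their class $\mathcal M_r$, except that they ask only that $f_0$ be a homeomorphism. NL.3 starts the system near equilibrium, but leaves its position along the trends free.

### 2.3 The cointegrated CKSVAR

In the CKSVAR, $z=(y,x)$ with $y$ scalar, and each $f_i$ is continuous and linear on each half-space $\{\pm y\ge0\}$. A nonzero threshold merely translates the data. DJ express stability through a different state vector, so we treat their model separately. We use the following consequences of their assumptions DGP, CVAR, CO(ii) and DET.

- **(K1)** (2.1) holds with $\theta(z)=\beta_x^\top(x+b^\pm y)$ for $\pm y\ge0$, where $\beta_x\in\mathbb R^{(p-1)\times r}$ has rank $r$.
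- **(K2)** Write $(f_0-\sum_{j=1}^{k-1}g_j)(z)=\Gamma^\pm z$ for $\pm y\ge0$, and $\beta_\perp^\pm:=\left[\begin{smallmatrix}1&0\\-b^\pm&\beta_{x,\perp}\end{smallmatrix}\right]$. Then the two determinants $\det(\alpha_\perp^\top\Gamma^\pm\beta_\perp^\pm)$ are nonzero and have the same sign.
- **(K3)** $\{u_t\}$ is i.i.d. and independent of the initial values, with mean zero, nonsingular variance and $2+\delta$ moments. Moreover, $\sup_{t>-k}(\|\theta(z_t)\|_2+\|\Delta z_t\|_2)\le C$.

The last bound follows from Lemmas A.1 and B.2 of DMW; see (A.4) and the proofs of Lemmas A.2 and A.3 in DJ. The other statements are among DJ's assumptions. None of them involves the condition $y_0=o_p(n^{1/2})$.

**Proposition 2.1.** *Suppose that NL holds, or that $\{z_t\}$ is a CKSVAR satisfying (K1)–(K3). Then CT holds with $q=p-r$, with $v_t$ a linear function of $u_t$, and with $\sigma_n$ bounded. Neither $L$ nor this bound depends on $s_0$.*

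## 3 The near-return test

### 3.1 Fundamental ideas

Suppose for the moment that $e_t=0$ and $v_t$ is Gaussian. When $h$ is small relative to $\ell^{1/2}$, the event $\|z_{t+\ell}-z_t\|\le h$ confines $s_{t+\ell}-s_t$ to a region on which its density is nearly constant. Thus
$$\mathbb P\{\|z_{t+\ell}-z_t\|\le h\mid s_t\}\approx(2\pi\ell)^{-q/2}\operatorname{vol}\{y:\|G(s_t+y)-G(s_t)\|\le h\}.$$
The volume is unknown. It changes with $s_t$, and need not be proportional to $h^q$. But it does not depend on $\ell$. Whatever $G$ may be, a near return should therefore be $2^q$ times as likely at lag $m$ as at lag $4m$.

This suggests the following statistic. Choose integers $N\ge2$ and $1\le K\le N$ such that $m:=\lfloor n/(4N)\rfloor\ge1$. Divide the sample into $N$ blocks, the $i$th starting at $t_i:=4m(i-1)$. With $w_i:=1+i/N$, compute
$$d_{i,0}:=w_i\|z_{t_i+m}-z_{t_i}\|,\qquad d_{i,1}:=w_i\|z_{t_i+4m}-z_{t_i}\|.$$
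Select the $K$ smallest of these $2N$ numbers, breaking ties by any fixed rule, and let
$$R_n:=\text{the number of those selected that are of the form }d_{i,1}.$$
The heuristic above suggests that $R_n$ is roughly binomial, with success probability
$$\pi_q:=\frac1{1+2^q}.$$

A proof must overcome two difficulties. First, the lag at which a return occurs affects the later position of the trends, and hence which later returns are selected. We handle this by dividing the path into independent cycles, each of which nearly forgets the lag of the return that began it. Second, since $G$ need not be smooth, the distances could cluster at a few values, leaving $e_t$ to decide their order. The weights $w_i$ serve only to prevent this.

### 3.2 A binomial approximation

Let $\{V_j\}_{j\ge0}$ be a random walk in $\mathbb R^q$, with i.i.d. steps independent of $V_0$. We call it *$\epsilon$-Gaussian* if, for every $j\ge1$, $j^{-1/2}(V_j-V_0)$ has a density $\varphi_j$ such that
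$$\sup_x|\varphi_j(x)-\phi(x)|\le\epsilon,\qquad\int|\varphi_j-\phi|\le\epsilon.$$
Our main technical result is a finite-sample bound.

**Theorem 3.1.** *Let $\{z_t\}$ be any random sequence in $\mathbb R^p$, and $\{V_j\}$ an $\epsilon$-Gaussian walk in $\mathbb R^q$ on the same probability space. Let $G:\mathbb R^q\to\mathbb R^p$ be $L$-bi-Lipschitz, and set*
$$\eta:=\mathbb E\max_{0\le j\le4N}\|m^{-1/2}z_{jm}-G(V_j)\|,\qquad \omega:=N^{-2/\max\{q,4\}}+\epsilon+(\eta N^{1/q}\log N)^{1/3}.$$
*Then, for a constant $C$ depending only on $q$ and $L$,*
$$d_{TV}\big(R_n,\operatorname{Bin}(K,\pi_q)\big)\le C\,(K+|\log\omega|)^2\,\omega .$$

The bound does not depend on $p$. It also involves the approximation error only through its size, so that no law of large numbers for the equilibrium errors is needed.

### 3.3 Limiting distribution and consistency

**Assumption TUN.** $N\to\infty$, and $N^{2+\kappa}(\sigma_n+\log n)=O(n^{1/2})$ for some $\kappa>0$.

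To test $H_0:q=q_0$, define
$$T_{n,q_0}:=\frac{R_n-K\pi_{q_0}}{[K\pi_{q_0}(1-\pi_{q_0})]^{1/2}} .$$

**Theorem 3.2.** *Suppose CT and TUN hold. Then for each fixed $K$,*
$$R_n\rightsquigarrow\operatorname{Bin}(K,\pi_q). \tag{3.1}$$
*Suppose further that $\sup_n\|v_1\|_{2+\delta}<\infty$ for some $\delta>0$. Then there is an $a>0$ such that, for any sequence $K\le N$,*
$$d_{TV}\big(R_n,\operatorname{Bin}(K,\pi_q)\big)=O(K^2N^{-a}). \tag{3.2}$$
*If also $K\to\infty$ and $\log K=o(\log N)$, then:*

1. *if $q_0=q$, $T_{n,q_0}\rightsquigarrow N[0,1]$;*
2. *if $q_0<q$, $T_{n,q_0}\overset p\to-\infty$;*
3. *if $q_0>q$, $T_{n,q_0}\overset p\to+\infty$;*

*and the integer $\hat q_n$ nearest to $\log_2[(K-R_n)/R_n]$ satisfies $\mathbb P\{\hat q_n=q\}\to1$.*

By Proposition 2.1, the theorem applies to the models of Sections 2.2 and 2.3. For all of these one may take $N=\lfloor n^{1/5}\rfloor$ and $K=\lceil\log n\rceil$ in large samples. In particular, parts 1–3 hold under the hypotheses of DJ's Theorem 3.2, with the threshold unknown and without the condition $y_0=o_p(n^{1/2})$. Part 2 gives divergence in the case where their statistic remains bounded.

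For fixed $K$, (3.1) justifies a binomial test of $H_0$ and gives its limiting power against every alternative $q\ge1$. Inverting either test yields a confidence set for $q$.

## 4 Limits to inference

TUN can be satisfied whenever $\sigma_n=o(n^{1/2})$, and this order is sharp. To see why, let $s_t$ be a standard Gaussian walk in $\mathbb R^2$, and put $z_t=(s_{1t},bs_{2t})$ for any $b>0$. Then CT holds with $q=2$ and $\sigma_n=0$. It also holds with $q=1$ and $\sigma_n=bn^{1/2}$, so that $q$ is not identified.

We have also excluded deterministic trends, and asked more of $f_0$ than DM do. Neither restriction is peculiar to our method.

**Proposition 4.1.**

1. *There is a family $\{P_H\}$ of bivariate SVARs with $q=1$, satisfying NL with common constants except that $c\notin\operatorname{sp}\alpha$, that has the following property. A mixture of the $P_H$ is exactly the law $P_*$ of a bivariate random walk with drift and nonsingular increment variance, for which $q=2$. Hence no estimator of $q$ is consistent both at $P_*$ and at every $P_H$.*
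2. *Consider the bivariate SVARs with Gaussian shocks that satisfy NL, except that $f_0$ need only be a homeomorphism. For every $n$ and every estimator $\hat q$, the supremum of $\mathbb P\{\hat q\ne q\}$ over these models is at least $1/2$.*

The first part has no analogue in the linear model, where a drift is easily removed. A drifting trend continually reaches new parts of the domain of $G$, and the unknown function can then imitate a second trend.

## 5 Conclusion

The number of common trends in a nonlinear SVAR can be tested without specifying the nonlinearity. The ratio of near-return probabilities at two lags depends asymptotically on $q$ alone, which yields a uniformly valid test that is consistent in both directions. Two questions remain open: how much power can be gained from overlapping blocks, and whether the method extends to the regulated trends of DMW's case (i).

## References

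Alexander, S., and R. Orbach (1982): "Density of states on fractals: 'fractons'," *Journal de Physique Lettres*, 43, 625–631.

Bandi, F. M., and V. Corradi (2014): "Nonparametric nonstationarity tests," *Econometric Theory*, 30, 127–149.

Bierens, H. J. (1997): "Nonparametric cointegration analysis," *Journal of Econometrics*, 77, 379–404.

Breitung, J. (2001): "Rank tests for nonlinear cointegration," *Journal of Business & Economic Statistics*, 19, 331–340.

Breitung, J. (2002): "Nonparametric tests for unit roots and cointegration," *Journal of Econometrics*, 108, 343–363.

Duffy, J. A., and X. Jiao (2025): "Inference on common trends in a cointegrated nonlinear SVAR," arXiv:2507.22869. Numbering refers to the April 2026 version.

Duffy, J. A., and S. Mavroeidis (2024): "Common trends and long-run identification in nonlinear structural VARs," arXiv:2404.05349.

Duffy, J. A., S. Mavroeidis, and S. Wycherley (2025): "Cointegration with occasionally binding constraints," arXiv:2211.09604. Lemma numbers are as cited by DJ.

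Engle, R. F., and C. W. J. Granger (1987): "Co-integration and error correction: representation, estimation, and testing," *Econometrica*, 55, 251–276.

Escribano, A., M. T. Santos, and A. E. Sipols (2008): "Testing for cointegration using induced-order statistics," *Computational Statistics*, 23, 131–151.

Grassberger, P., and I. Procaccia (1983): "Measuring the strangeness of strange attractors," *Physica D*, 9, 189–208.

Jacod, J., and M. Podolskij (2013): "A test for the rank of the volatility process: the random perturbation approach," *Annals of Statistics*, 41, 2391–2427.

Johansen, S. (1991): "Estimation and hypothesis testing of cointegration vectors in Gaussian vector autoregressive models," *Econometrica*, 59, 1551–1580.

Karlsen, H. A., and D. Tjøstheim (2001): "Nonparametric estimation in null recurrent time series," *Annals of Statistics*, 29, 372–416.

Macocco, I., A. Glielmo, J. Grilli, and A. Laio (2023): "Intrinsic dimension estimation for discrete metrics," *Physical Review Letters*, 130, 067401.

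Mavroeidis, S. (2021): "Identification at the zero lower bound," *Econometrica*, 89, 2855–2885.

Pólya, G. (1921): "Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz," *Mathematische Annalen*, 84, 149–160.

Serra, P., and M. Mandjes (2017): "Dimension estimation using random connection models," *Journal of Machine Learning Research*, 18.

Stone, C. (1965): "A local limit theorem for nonlattice multi-dimensional distribution functions," *Annals of Mathematical Statistics*, 36, 546–551.

## A Auxiliary lemmas

The first lemma shows that a slight smoothing makes the trends nearly Gaussian. The smoothing is a device of the proof, familiar from local limit theory (e.g. Stone, 1965), and is not part of the test. Under CT, define
$$\varpi(x):=x+\sup_n\mathbb E\big[\|v_1\|^2\min\{1,x\|v_1\|\}\big].$$
This function is increasing and satisfies $\varpi(xx')\le(1+x)\varpi(x')$. By uniform integrability, $\varpi(x)\to0$ as $x\to0$.

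**Lemma A.1.** *Suppose CT holds and $m\ge3$. Let $\{Z_l\}$ be i.i.d. $N[0,I_q]$, independent of all else. Then*
$$V_j:=m^{-1/2}\Big(s_{jm}+\log m\sum_{l=1}^jZ_l\Big)$$
*is $\epsilon$-Gaussian with $\epsilon=C\varpi(m^{-1/2})^{1/2}$, where $C$ depends only on $q$ and $\varpi$.*

For the next two lemmas, let $\{V_j\}$ be any $\epsilon$-Gaussian walk with $\epsilon\le\frac12\min_{\|x\|\le1}\phi(x)$. Every increment of the walk then has density at most one. A single step has density at least $\frac12\min_{\|x\|\le1}\phi(x)$ on the unit ball. For $i\ge1$ and $\ell\in\{0,1\}$, define
$$X_i:=V_{4i-4},\qquad Y_{i,0}:=V_{4i-3}-X_i,\qquad Y_{i,1}:=V_{4i}-X_i,$$
$$\tilde d_{i,\ell}:=w_i\|G(X_i+Y_{i,\ell})-G(X_i)\|,$$
where $G$ is $L$-bi-Lipschitz.

Fix $\rho\in(0,1]$. Call the pair $(i,\ell)$ *close* if $\|Y_{i,\ell}\|\le\rho$, and call block $i$ *flagged* if it contains a close pair. Blocks are flagged independently, with a probability $\lambda$ such that $0<\lambda\le C\rho^q$.

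Let $\tau_1<\tau_2<\cdots$ be the flagged blocks. The *label* $\ell_j$ is $0$ if $(\tau_j,0)$ is close, and $1$ otherwise. The $j$th *cycle* is $(\ell_j,\mathsf C_j)$, where
$$\mathsf C_j:=\big(Y_{\tau_j,\ell_j},\ \tau_{j+1}-\tau_j,\ X_{\tau_{j+1}}-X_{\tau_j}\big).$$
Constants in Lemmas A.2 and A.3 depend only on $q$ and $L$.

**Lemma A.2.** *The cycles are i.i.d. and independent of $(\tau_1,X_{\tau_1})$. There is a law $\nu$ such that*
$$d_{TV}\big((\ell_1,\mathsf C_1),\ \operatorname{Ber}(\pi_q)\otimes\nu\big)\le C(\rho^2+\rho^{q/2}+\epsilon).$$

**Lemma A.3.** *Let $h,\rho_0>0$. Consider the event that, among the first $N$ blocks, two distinct close pairs either share a block or have values of $\tilde d$ within $h$ of each other. Its probability is at most*
$$C\Big[N\rho_0^q+(N\rho^q)^2\Big\{\epsilon+\Big(\frac1N+\frac h{\rho_0}\Big)\log N\Big\}\Big].$$

## B Proofs of main results

### B.1 Proof of Proposition 2.1

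Normalise $\alpha_\perp$ so that $\alpha_\perp^\top\Sigma_u\alpha_\perp=I_q$. The matrix $\boldsymbol\alpha_\perp:=[I_p,-E^\top]^\top\alpha_\perp$ satisfies $\boldsymbol\alpha_\perp^\top\boldsymbol\alpha=0$, and $[\boldsymbol\alpha,\boldsymbol\alpha_\perp]$ is nonsingular. Set
$$s_t:=\boldsymbol\alpha_\perp^\top\boldsymbol x_t=\alpha_\perp^\top\Big[f_0(z_t)-\sum_{j=1}^{k-1}g_j(z_{t-j})\Big].$$
By (2.2), $\Delta s_t=\alpha_\perp^\top u_t=:v_t$. This gives CT.2 in both cases.

**The nonlinear SVAR.** By (2.2) and NL.2,
$$\Xi(\boldsymbol x_t)=(I+\boldsymbol\beta_t^\top\boldsymbol\alpha)\Xi(\boldsymbol x_{t-1})+\boldsymbol\beta_t^\top\boldsymbol u_t$$
for some $\boldsymbol\beta_t\in\mathcal B$. Hence
$$\|\Xi(\boldsymbol x_t)\|\le C\gamma^t\|\Xi(\boldsymbol x_0)\|+C\sum_{j=1}^t\gamma^{t-j}\|u_j\|, \tag{B.1}$$
and so $\sup_t\|\Xi(\boldsymbol x_t)\|_2\le C$.

Next, write any difference as $\boldsymbol x-\boldsymbol x'=\boldsymbol\alpha a+\boldsymbol\alpha_\perp a'$. Then $\|a'\|\le C\|\boldsymbol\alpha_\perp^\top(\boldsymbol x-\boldsymbol x')\|$, and for some $\boldsymbol\beta\in\mathcal B$,
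$$\boldsymbol\beta^\top\boldsymbol\alpha a=\Xi(\boldsymbol x)-\Xi(\boldsymbol x')-\boldsymbol\beta^\top\boldsymbol\alpha_\perp a'.$$
Since $(\boldsymbol\beta^\top\boldsymbol\alpha)^{-1}=-\sum_{t\ge0}(I+\boldsymbol\beta^\top\boldsymbol\alpha)^t$ is bounded over $\mathcal B$, we obtain
$$\|\boldsymbol x-\boldsymbol x'\|\le C\big(\|\boldsymbol\alpha_\perp^\top(\boldsymbol x-\boldsymbol x')\|+\|\Xi(\boldsymbol x)-\Xi(\boldsymbol x')\|\big). \tag{B.2}$$

Given $s\in\mathbb R^q$, run (2.2) without shocks from any point satisfying $\boldsymbol\alpha_\perp^\top\boldsymbol x=s$. By (B.1) the increments are summable. The path therefore converges to a point $\boldsymbol x(s)$ with $\boldsymbol\alpha_\perp^\top\boldsymbol x(s)=s$ and $\Xi(\boldsymbol x(s))=0$. By (B.2), this point is unique and Lipschitz in $s$.

Define $G$ by $\boldsymbol x(s)=(f_0(G(s)),\zeta(s))$. Then $G$ is Lipschitz, because $f_0^{-1}$ is. Conversely, $\Xi(\boldsymbol x(s))=0$ gives $\zeta(s)=-D^{-1}\boldsymbol g(G(s))$, and $\boldsymbol g$ is Lipschitz because $\Xi$ and $f_0$ are. So $s=\boldsymbol\alpha_\perp^\top\boldsymbol x(s)$ is a Lipschitz function of $G(s)$, which proves CT.1. Applying (B.2) to $\boldsymbol x_t$ and $\boldsymbol x(s_t)$ gives $\|z_t-G(s_t)\|\le C\|\Xi(\boldsymbol x_t)\|$, which proves CT.3.

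**The CKSVAR.** Define $F(z):=(\alpha_\perp^\top\Gamma^\pm z,\ \theta(z))=:A^\pm z$ for $\pm y\ge0$. The matrices $A^\pm$ differ only in their first column. The two matrices
$$Q^\pm:=\begin{bmatrix}1&0&0\\-b^\pm&\beta_{x,\perp}&\beta_x\end{bmatrix}$$
have the same nonzero determinant. By (K1), $A^\pm Q^\pm$ is block triangular, with diagonal blocks $\alpha_\perp^\top\Gamma^\pm\beta_\perp^\pm$ and $\beta_x^\top\beta_x$. Thus (K2) gives $a:=\det A^-/\det A^+>0$.

It follows that $(A^+)^{-1}F$ is the identity on $\{y\ge0\}$, and has the form $(y,x)\mapsto(ay,x+a'y)$ on $\{y\le0\}$. So $F$ is a bi-Lipschitz bijection, and $G(s):=F^{-1}(s,0)$ satisfies CT.1. Since the $g_j$ are Lipschitz,
$$\|z_t-G(s_t)\|\le C\|F(z_t)-(s_t,0)\|\le C\Big(\sum_{j=0}^{k-2}\|\Delta z_{t-j}\|+\|\theta(z_t)\|\Big).$$
CT.3 now follows from (K3). ∎

### B.2 Proof of Theorem 3.1

Let $J:=K+|\log\omega|$. Since $d_{TV}\le1$, we may suppose that $J^2\omega\le c_0$, where $c_0\in(0,1)$ is a small constant depending only on $q$ and $L$. Then
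$$e^{-J}\le\omega\le c_0,\qquad\epsilon\le c_0,\qquad J/N\le J\omega\le c_0 .$$
Define $\rho$ by $\rho^q=C_0J/N$. By first taking $C_0\ge1$ large and then $c_0$ small, we ensure that Lemmas A.2 and A.3 apply, that $\rho\le1$, and that
$$\mathbb P\{\|Y_{i,0}\|\le\rho/(4L^2)\}\ge8J/N. \tag{B.3}$$
In particular, $8J\le N\lambda\le CJ$. Put $M:=\lceil2N\lambda\rceil$, so that $K\le M\le CJ$.

**(i) An idealised statistic.** For $j\le M$, give the $j$th cycle the score $\tilde d_{\tau_j,\ell_j}$ if $\tau_j\le N$, and the score $+\infty$ otherwise. Select the $K$ cycles with the lowest scores, breaking ties by $j$. Let $R^*$ be the sum of their labels.

A score depends only on $\tau_j$, $X_{\tau_j}$ and $Y_{\tau_j,\ell_j}$. The selection is therefore a function of $(\tau_1,X_{\tau_1},\mathsf C_1,\dots,\mathsf C_M)$ alone. If the cycles had law $\operatorname{Ber}(\pi_q)\otimes\nu$, the labels would be i.i.d. and independent of the selection, and $R^*$ would be exactly $\operatorname{Bin}(K,\pi_q)$. Replacing the $M$ cycles one at a time, Lemma A.2 yields
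$$d_{TV}\big(R^*,\operatorname{Bin}(K,\pi_q)\big)\le CM(\rho^2+\rho^{q/2}+\epsilon)\le CJ^2\omega . \tag{B.4}$$
The last step uses $\rho^2+\rho^{q/2}\le2(C_0J/N)^{2/\max\{q,4\}}$.

**(ii) Four likely events.** Let $h:=\omega^2N^{-1/q}/\log N$. Since $\rho\ge N^{-1/q}$, we have $8h\le\rho/(2L)$ when $c_0$ is small. Consider the following events, the first three of which refer to the first $N$ blocks.

- (a) At most $M$ blocks are flagged.
- (b) At least $K$ blocks have $\|Y_{i,0}\|\le\rho/(4L^2)$.
- (c) Distinct close pairs lie in distinct blocks, and their values of $\tilde d$ differ by more than $8h$.
- (d) $\max_{j\le4N}\|m^{-1/2}z_{jm}-G(V_j)\|\le h$.

A binomial variable with mean $\bar\mu$ exceeds $2\bar\mu$ with probability at most $e^{-\bar\mu/3}$, and falls below $\bar\mu/2$ with probability at most $e^{-\bar\mu/8}$. By (B.3), each of (a) and (b) thus fails with probability at most $e^{-J}\le\omega$.

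For (c), apply Lemma A.3 with $8h$ in place of $h$ and with $\rho_0:=\omega N^{-1/q}$. The probability of failure is at most
$$C\big[\omega^q+J^2(\epsilon+N^{-1}\log N+8\omega)\big]\le CJ^2\omega .$$
Finally, $\eta\le\omega^3N^{-1/q}/\log N$, so by Markov's inequality (d) fails with probability at most $\eta/h\le\omega$.

**(iii) Agreement of the two statistics.** Suppose (a)–(d) hold. By (d) and $w_i\le2$,
$$|m^{-1/2}d_{i,\ell}-\tilde d_{i,\ell}|\le4h\quad\text{for all }i\le N,\ \ell\in\{0,1\}.$$
By (b), at least $K$ close pairs have $\tilde d\le\rho/(2L)$. Every pair that is not close has $\tilde d>\rho/L$.

Together with (c), this shows that the $K$ close pairs with the smallest $\tilde d$ lie more than $8h$ below all other pairs. They are therefore the $K$ pairs with the smallest $d$. By (a) and (c), they also correspond to the cycles selected in step (i), with the same labels. Hence $R_n=R^*$.

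We have shown that $\mathbb P\{R_n\ne R^*\}\le CJ^2\omega$, which with (B.4) proves the result. ∎

### B.3 Proof of Theorem 3.2

TUN implies $N=o(n^{1/4})$, so that $m\ge n/(8N)\ge N$ for large $n$. We apply Theorem 3.1 to the walk of Lemma A.1 and to the map $G_m(x):=m^{-1/2}G(m^{1/2}x)$, which is again $L$-bi-Lipschitz. We have
$$\|m^{-1/2}z_{jm}-G_m(V_j)\|\le m^{-1/2}\Big(\|e_{jm}\|+L\log m\,\Big\|\sum_{l\le j}Z_l\Big\|\Big).$$
By CT.3, $\mathbb E\max_{j\le4N}\|e_{jm}\|\le(4N+1)^{1/2}\sigma_n$. Using Doob's inequality for the second term,
$$\eta\le C(N/m)^{1/2}(\sigma_n+\log m)\le CNn^{-1/2}(\sigma_n+\log n)=O(N^{-1-\kappa}).$$
Since $q\ge1$, it follows that
$$\omega=O\Big(N^{-2/\max\{q,4\}}+\varpi(m^{-1/2})^{1/2}+(N^{-\kappa}\log N)^{1/3}\Big)\to0 .$$
This proves (3.1).

Now suppose that $v_1$ has bounded $2+\delta$ moments, where we may take $\delta\le1$. Then $\varpi(x)\le Cx^\delta$ for $x\le1$, and so $\omega=O(N^{-a'})$ for some $a'>0$. Also $\omega\ge N^{-1/2}$, so that $|\log\omega|\le\log N$ for large $n$. Thus (3.2) holds for any $a\in(0,a')$.

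If $\log K=o(\log N)$, the bound in (3.2) vanishes, and $R_n$ may be replaced by a $\operatorname{Bin}(K,\pi_q)$ variable. Part 1 is then the de Moivre–Laplace theorem. The remaining claims follow from $R_n/K\overset p\to\pi_q$, because $\pi_q$ is strictly decreasing in $q$ and $(1-\pi_q)/\pi_q=2^q$. ∎

### B.4 Proof of Proposition 4.1

In both parts we take $k=1$, $z=(y,x)$ and $z_0=0$. For a continuous $H$ with $H(0)=0$, let $f_0(z):=(y-H(x),x)$, which is a homeomorphism.

If $f_1(z)=(0,x)$, the first equation in (2.1) holds with $\alpha=(-1,0)^\top$ and $\theta(z)=y-H(x)$. Then $\Xi$ is the first coordinate map, up to a constant. So NL.2 holds with $\boldsymbol\beta=(1,0)^\top$ and $1+\boldsymbol\beta^\top\alpha=0$, and $q=1$. If instead $f_1=f_0$, then $r=0$ and $q=2$.

**1.** For a sequence of signs $\{\varepsilon_i\}$, let $H(j):=\sum_{i=1}^j\varepsilon_i$ at the integers $j\ge0$. Interpolate linearly, and set $H=0$ on the negative half-line. Then $H$ is 1-Lipschitz, and $f_0$ is 2-bi-Lipschitz.

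Let $P_H$ be the model with $f_1(z)=(0,x)$, $c=(0,3/2)$, and $u_t=(0,\pm1/2)$ with equal probabilities. Under $P_H$, the increments $\Delta x_t$ are i.i.d. uniform on $\{1,2\}$, and $y_t=H(x_t)$.

Now draw the $\varepsilon_i$ as independent fair signs. Given $\{x_t\}$, each $\Delta y_t$ is a sum of $\Delta x_t$ signs, and these groups of signs are disjoint. So under the mixture $P_*$, the $\Delta z_t$ are i.i.d., with mean $(0,3/2)$ and variance $\operatorname{diag}(3/2,1/4)$. If $P_H\{\hat q=1\}\to1$ for every $H$, then $P_*\{\hat q=1\}\to1$ by dominated convergence.

**2.** Take $c=0$ and $u_t\sim N[0,I_2]$. Under either choice of $f_1$, $x_t$ is a Gaussian random walk and $y_t=H(x_t)+\xi_t$. Here $\xi_t=u_{1t}$ when $q=1$, and $\xi_t=\sum_{j\le t}u_{1j}$ when $q=2$.

Draw $H(x)=b\sum_{j=1}^na_jx^j$, with the $a_j$ i.i.d. $N[0,1]$. Almost surely $x_1,\dots,x_n$ are distinct and nonzero. Given the shocks, $(H(x_t))_{t=1}^n$ is then Gaussian with variance $b^2\Omega$, where $\Omega$ is nonsingular and depends only on $\{x_t\}$. Shifting this law by $(\xi_t)$ changes it by an amount that vanishes in total variation as $b\to\infty$.

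By dominated convergence, the total variation distance between the mixture with $q=1$ and the mixture with $q=2$ tends to zero. The two average error probabilities of any estimator therefore sum to at least $1-o(1)$ as $b\to\infty$. ∎

## C Proofs of auxiliary lemmas

**Proof of Lemma A.1.** Let $\chi$ be the characteristic function of $v_1$. Taylor's theorem gives, for $\|\vartheta\|\le1$,
$$\big|\chi(\vartheta)-1+\tfrac12\|\vartheta\|^2\big|\le\|\vartheta\|^2\varpi(\|\vartheta\|),\qquad\big|\chi(\vartheta)-e^{-\|\vartheta\|^2/2}\big|\le\|\vartheta\|^2\varpi(\|\vartheta\|).$$
Choose $\delta_0\in(0,1]$ with $\varpi(\delta_0)\le1/4$. Then $|\chi(\vartheta)|\le e^{-\|\vartheta\|^2/4}$ for $\|\vartheta\|\le\delta_0$.

With $t:=jm$ and $b:=\log m$, the characteristic function of $j^{-1/2}(V_j-V_0)$ is
$$\hat\varphi_j(\vartheta)=\chi(t^{-1/2}\vartheta)^t\exp\{-b^2\|\vartheta\|^2/(2m)\},$$
which is integrable. On the ball $\|\vartheta\|\le\delta_0t^{1/2}$, the inequality $|x^t-y^t|\le t|x-y|\max\{|x|,|y|\}^{t-1}$ gives
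$$\big|\hat\varphi_j(\vartheta)-e^{-\|\vartheta\|^2/2}\big|\le\|\vartheta\|^2e^{-\|\vartheta\|^2/8}\Big[(1+\|\vartheta\|)\varpi(m^{-1/2})+\frac{b^2}{2m}\Big].$$
Outside that ball we have $\|\vartheta\|>\delta_0m^{1/2}$. There, the integral of $|\hat\varphi_j(\vartheta)|+e^{-\|\vartheta\|^2/2}$ is at most
$$Cm^{q/2}\big(e^{-\delta_0^2b^2/4}+e^{-\delta_0^2m/4}\big)\le C/m .$$
Since $\varpi(m^{-1/2})\ge m^{-1/2}$, Fourier inversion yields $\epsilon':=\sup|\varphi_j-\phi|\le C\varpi(m^{-1/2})$, uniformly in $j$. Finally,
$$\int|\varphi_j-\phi|=2\int\max\{\phi-\varphi_j,0\}\le2\int\min\{\phi,\epsilon'\}\le2\sqrt{\epsilon'}\int\phi^{1/2}.\qquad∎$$

**Proof of Lemma A.2.** The steps in different blocks are i.i.d., and whether a block is flagged depends only on its own steps. This gives the first claim. It also shows that $(\ell_1,\mathsf C_1)$ has the law of
$$\big(\ell,\ Y,\ 1+B,\ Y+(1-\ell)U+S\big),$$
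where the following three objects are independent:

- $(\ell,Y)$, the label and the corresponding displacement of a block conditioned to be flagged;
- $U$, a three-step increment of the walk, which completes the block when $\ell=0$;
- $(B,S)$, the number of blocks that precede the first flagged block in a fresh copy of the walk, and the total increment over those blocks.

We modify this vector three times.

*First*, let $\psi_j$ be the density of $V_j-V_0$. On $\|y\|\le\rho$, the density of $(\ell,Y)$ is proportional to
$$\psi_1(y)\ \text{ at }\ell=0,\qquad\psi_4(y)-\int_{\|x\|\le\rho}\psi_1(x)\psi_3(y-x)\,dx\ \text{ at }\ell=1 .$$
These equal $2^{-q\ell}\phi(0)[1+O(\rho^2+\rho^q+\epsilon)]$, uniformly in $y$. At a cost of $C(\rho^2+\rho^q+\epsilon)$ in total variation, we may therefore take $\ell\sim\operatorname{Ber}(\pi_q)$ and $Y$ uniform on the ball, independently.

*Second*, let $a:=\lceil\rho^{-q/2}\rceil$. In the fresh copy, let $U'$ be the increment over the first $a$ blocks. Define $(B',S')$ like $(B,S)$, but from the blocks that follow these. Then $U'$ is independent of $(B',S')$. Moreover, $(B,S)=(a+B',U'+S')$ unless one of the first $a$ blocks is flagged. Making this substitution costs at most $a\lambda\le C\rho^{q/2}$.

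*Third*, $U+U'$ and $U'$ are increments over $4a+3$ and $4a$ steps respectively. Each is within $\epsilon/2$ of the corresponding Gaussian law. The ratio of the $N[0,(4a+3)I_q]$ density to the $N[0,4aI_q]$ density is everywhere at least $(1+\frac3{4a})^{-q/2}\ge1-\frac{3q}{8a}$. Hence
$$d_{TV}(U+U',U')\le\epsilon+\frac{3q}{8a}\le\epsilon+C\rho^{q/2}.$$
Conditioning on $(\ell,Y,B',S')$, we see that this bounds the cost of deleting the term $(1-\ell)U$.

What remains is $(\ell,\ Y,\ 1+a+B',\ Y+U'+S')$, in which $\ell\sim\operatorname{Ber}(\pi_q)$ is independent of the other components. ∎

**Proof of Lemma A.3.** All increments have density at most one. So the probability that some block contains two close pairs is at most $CN\rho^{2q}$. Likewise, the probability that some $\|Y_{i,\ell}\|\le\rho_0$ is at most $CN\rho_0^q$.

It remains to bound the expected number of $(i,\ell,j,\ell')$ such that
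$$i<j\le N,\qquad\|Y_{i,\ell}\|\le\rho,\qquad\rho_0<\|Y_{j,\ell'}\|\le\rho,\qquad|\tilde d_{j,\ell'}-\tilde d_{i,\ell}|\le h .$$
Fix $(i,\ell)$, and condition on $\mathcal G:=\sigma(V_0,\dots,V_{4i})$, which determines $\tilde d_{i,\ell}$ and $X_{i+1}$. Define
$$Q_j(x):=\operatorname{vol}\big\{y:\ \rho_0<\|y\|\le\rho,\ \big|w_j\|G(x+y)-G(x)\|-\tilde d_{i,\ell}\big|\le h\big\}.$$
Since $Y_{j,\ell'}$ is independent of $(\mathcal G,X_j)$, the last two conditions hold with conditional probability at most $\mathbb E[Q_j(X_j)\mid\mathcal G]$.

Clearly $Q_j\le C\rho^q$. Also, for fixed $x$ and $\|y\|>\rho_0$, the numbers $w_j\|G(x+y)-G(x)\|$, $j=1,\dots,N$, are spaced at least $\rho_0/(LN)$ apart. Hence
$$\sum_{j=1}^NQ_j(x)\le C\rho^q\,(1+2LNh/\rho_0)\quad\text{for every }x. \tag{C.1}$$

The index $j=i+1$ contributes at most $C\rho^q$. Group the other indices according to the integer $a\ge1$ for which $2^{a-1}\le j-i-1<2^a$. There are at most $1+\log_2N$ groups.

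Given $\mathcal G$, the law of $X_j$ is within $\epsilon$ of $N[X_{i+1},4(j-i-1)I_q]$ in total variation. For $j$ in the $a$th group, the density of that Gaussian law is at most $2^{q/2}$ times the density of $\nu_a:=N[X_{i+1},2^{a+2}I_q]$. Therefore
$$\mathbb E[Q_j(X_j)\mid\mathcal G]\le C\epsilon\rho^q+2^{q/2}\int Q_j\,d\nu_a .$$
The measure $\nu_a$ is common to the whole group, so (C.1) applies within each group. Summing over the groups,
$$\sum_{j=i+1}^N\mathbb E[Q_j(X_j)\mid\mathcal G]\le CN\rho^q\Big\{\epsilon+\Big(\frac1N+\frac h{\rho_0}\Big)\log N\Big\}.$$
This bound is nonrandom, and the expected number of close pairs $(i,\ell)$ with $i\le N$ is at most $CN\rho^q$. Multiplying the two completes the proof. ∎
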